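# A Harmonic Mean Law for Parallel Chaotic Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Model A of Bru, Elsner, and Neumann, processor $l$ performs $\mu_l$ local iterations in each global step. We study what is gained when these numbers are unequal. Suppose that $A$ is symmetric and monotone, and that all processors use one weak regular splitting $A=M-N$, where $M$ is symmetric positive definite and commutes with the masks $E_l$, and $N$ is positive semidefinite. We prove that the convergence factor $\rho$ satisfies
$$\frac1{1-\rho}\le\sigma+8,\qquad \sigma=\rho\Big(A^{-1}M\sum_l \mu_l^{-1}E_l\Big).$$
The bound survives if processors do further local iterations at will, and the coefficient of $\sigma$ cannot be lowered. Without semidefiniteness of $N$ the bound $6\sigma+2$ holds. Without symmetry no bound of this form holds. Under the full hypotheses, more local iterations never slow down two processors with nonoverlapping masks, but they can slow down three by an arbitrarily large factor.

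## 1. INTRODUCTION

Multisplitting methods for a nonsingular $n\times n$ system
$$Ax=b \tag{1.1}$$
originate with O'Leary and White (1985). The results of $k$ processors are combined by nonnegative diagonal *masks* $E_1,\dots,E_k$ whose sum is $I$. Bru, Elsner, and Neumann (1988) proposed, as their Model A, that fast processors spend their waiting time on further local iterations. If all processors use the splitting $A=M-N$, and processor $l$ applies it $\mu_l$ times, a global step multiplies the error by
$$B(\mu)=\sum_{l=1}^kE_lH^{\mu_l},\qquad H=M^{-1}N. \tag{1.2}$$

Theorem 2.1 of that paper gives convergence when $A$ is *monotone* ($A^{-1}\ge0$) and the splitting is *weak regular* ($M^{-1}\ge0$ and $H\ge0$). It also allows a different splitting for each processor. For (1.2), its proof yields
$$\rho(B(\mu))\le\rho(H)^{\min_l\mu_l}<1. \tag{1.3}$$
This estimate gives no credit for the extra work that the model was designed to use. The paper closes by suggesting that the rate generally improves as the numbers of local iterations grow. Two questions arise:

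1. How far can (1.3) be improved?
2. Do more local iterations in fact give faster convergence?

Model A has since been studied under the name *nonstationary multisplitting*. Convergence has been established for $H$-matrices (see Fuster, Migallón, and Penadés, 1996) and, under further conditions, for hermitian positive definite matrices (Castel, Migallón, and Penadés, 1998). Comparison theorems for multisplittings are given by Neumann and Plemmons (1987), Elsner (1989), and Song (2002). For nested iterations, Lanzkron, Rose, and Szyld (1991) give conditions under which more inner steps help. In probability, (1.2) corresponds to a Markov chain observed after a state-dependent number of steps. Meyn and Tweedie (1994) and Connor and Fort (2009) use such chains in criteria for ergodicity. We know of no estimate in this literature that quantifies the gain from the faster processors.

We answer both questions for symmetric problems. Our standing hypothesis is:

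> **(S)** $A$ is symmetric and monotone, $A=M-N$ is weak regular, and $M$ is symmetric positive definite and commutes with every $E_l$.

For example, let $A$ be a Stieltjes matrix, let $D$ be its diagonal or block diagonal part, and let the masks be constant on each block. Then $M=D/\omega$ satisfies (S) for $0<\omega\le1$, and $N$ is positive semidefinite when $\omega\le\frac12$. Under (S) the spectrum of $H$ lies in $(-1,1)$, so $A$ is positive definite.

We measure slowness by $\tau(B)=1/(1-\rho(B))$, which is roughly the number of global steps needed to divide the error by $e$. Put
$$U=\sum_{l=1}^k\frac{E_l}{\mu_l},\qquad 
\sigma=\rho(A^{-1}MU)=\max_{y\ne0}\frac{y^TMy}{y^TAy}\sum_{l=1}^k\frac{\pi_l(y)}{\mu_l}, \tag{1.4}$$
where the weights $\pi_l(y)=y^TME_ly/y^TMy$ sum to $1$. If all $\mu_l=1$, then $\sigma=\tau(H)$. In general, (1.4) divides each Rayleigh quotient by a weighted *harmonic mean* of the $\mu_l$.

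In Section 2 we show that (S) and positive semidefiniteness of $N$ imply
$$\tau(B(\mu))\le\sigma+8. \tag{1.5}$$
Thus, for slowly converging iterations, the minimum in (1.3) can be replaced by a harmonic mean. The constant does not depend on $n$, $k$, the masks, or the $\mu_l$. In Section 3 we show that the coefficient of $\sigma$ is optimal. We also show that, under the same hypotheses and with nonoverlapping masks, the answer to the second question is that more local iterations never hurt when $k=2$, and can hurt without bound when $k=3$. Distinct splittings on different processors are not considered.

## 2. THE HARMONIC MEAN BOUND

The symbol $\ge$ compares vectors and matrices entrywise, and $x\gg0$ means that all entries of $x$ are positive. We write $P\succeq Q$ when $P-Q$ is positive semidefinite. For infinite matrices this refers to all finite principal submatrices. For $x\gg0$, let $\|y\|_x=\max_j|y_j|/x_j$. If $B\ge0$ and $Bx\le\beta x$, then $\|B\|_x\le\beta$.

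We let the numbers of local iterations vary in time, and regard the positive integers $\mu_l$ as guaranteed minima.

**MODEL A** (common splitting). With $F(z)=Hz+M^{-1}b$, compute
$$z^{(i)}=\sum_{l=1}^kE_lF^{\mu_{l,i}}(z^{(i-1)}),\qquad \mu_{l,i}\ge\mu_l,\quad i=1,2,\dots. \tag{2.1}$$

Step $i$ multiplies the error by $B_i=\sum_lE_lH^{\mu_{l,i}}$. These matrices are in general not symmetric, so Rayleigh's principle does not apply. We replace it by an energy inequality for nonnegative vectors, which rests on the following polynomials.

Let $t_j=j-\frac12$. For integers $0\le p\le q$ define
$$K_z(p,q)=K_z(q,p)=\sum_{j=1}^{2p}z^j+\sum_{j=p+1}^q\frac p{t_j}z^{p+j}. \tag{2.2}$$
This polynomial has no constant term, its degree is at most $p+q$, and its coefficients lie in $[0,1]$.

**LEMMA 2.1.** *For $z\ge1$, the matrices $K_z=(K_z(p,q))_{p,q\ge1}$ satisfy $K_z\succeq K_1\succeq0$.*

*Proof.* Put
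$$\Delta_z(i,j)=K_z(i,j)-K_z(i-1,j)-K_z(i,j-1)+K_z(i-1,j-1).$$
Since $K_z(p,q)=\sum_{i\le p,\,j\le q}\Delta_z(i,j)$, it suffices to show that $\Delta_z\succeq\Delta_1\succeq0$. From (2.2),
$$\Delta_z(i,j)=z^{i+j-1}\frac{1+i(z-1)}{t_j}\quad(i<j),\qquad 
\Delta_z(i,i)=z^{2i-1}\Big(z-1+\frac1{t_i}\Big).$$
Hence
$$\Delta_z(i,j)=\frac{z^{t_i+t_j}}{t_it_j}\big[\min(t_i,t_j)+(z-1)C_{ij}\big], \tag{2.3}$$
where $C$ is symmetric, $C_{ii}=t_i^2$, and $C_{ij}=it_i$ for $i<j$.

We first show that $C\succeq0$. Take orthogonal vectors $\epsilon_j$ with $|\epsilon_j|^2=2j-\frac12$, and set
$$v_i=\epsilon_1+\dots+\epsilon_{i-1}+\frac{t_i}{2i-\frac12}\,\epsilon_i.$$
As $\sum_{j<i}|\epsilon_j|^2=(i-1)t_i$, we have $\langle v_i,v_j\rangle=it_i$ for $i<j$, and $|v_i|^2\le(i-1)t_i+t_i/2=t_i^2$. So $C$ is a Gram matrix plus a nonnegative diagonal matrix.

Next, $(\min(s_i,s_j))\succeq0$ for any positive numbers $s_i$. This gives $\Delta_1\succeq0$. It also shows that the matrix with entries
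$$(z^{t_i+t_j}-1)\min(t_i,t_j)=\int_1^z w^{t_i}w^{t_j}\big[t_it_j+\min(t_i^2,t_j^2)\big]\frac{dw}w$$
is positive semidefinite. Now (2.3) gives $\Delta_z\succeq\Delta_1$. ∎

Let $g(p)=\sum_{j=1}^p1/t_j$. We treat two cases together, each with its own matrix $K$.

* *Case I:* (S) holds and $N\succeq0$. Here
$$K(p,q)=K_1(p,q)=\min(p,q)\big(2+|g(p)-g(q)|\big).$$
* *Case II:* only (S) is assumed. Here $K(p,q)=\lfloor\sqrt p\rfloor\lfloor\sqrt q\rfloor$.

In both cases $K\succeq0$, so we may fix vectors $\eta_p\in\ell^2$ with $\langle\eta_p,\eta_q\rangle=K(p,q)$.

**LEMMA 2.2.** *Let $f_1,f_2,\dots$ be nonnegative vectors in $R^n$, only finitely many of them nonzero. Put*
$$u=\sum_pf_p,\qquad v_p=(H^T)^pf_p,\qquad v=\sum_pv_p.$$
*In either case,*
$$u^TA^{-1}u-v^TA^{-1}v\ \ge\ \sum_{p,q}K(p,q)\,v_p^TM^{-1}v_q. \tag{2.4}$$

*Proof.* We have $HA^{-1}=A^{-1}H^T=A^{-1}-M^{-1}$ and $HM^{-1}=M^{-1}H^T$. The left side of (2.4) therefore equals
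$$\sum_{p,q}f_p^T(I-H^{p+q})A^{-1}f_q=\sum_{p,q}\ \sum_{j=0}^{p+q-1}f_p^TH^jM^{-1}f_q.$$
By weak regularity, every term of the last sum is nonnegative. Consequently the sum is at least
$$\sum_{p,q}f_p^TP_{pq}(H)M^{-1}f_q$$
whenever each $P_{pq}$ is a polynomial of degree less than $p+q$ with coefficients in $[0,1]$.

Choose an $M$-orthonormal basis of eigenvectors $x_s$ of $H$, with eigenvalues $h_s$. Then $H^jM^{-1}=\sum_sh_s^jx_sx_s^T$, and $v_p^TM^{-1}v_q=f_p^TH^{p+q}M^{-1}f_q$. It is thus enough to choose the polynomials so that
$$\big(P_{pq}(h)\big)\succeq\big(h^{p+q}K(p,q)\big) \tag{2.5}$$
for $0\le h<1$ in Case I, and for $|h|<1$ in Case II. By continuity we may assume that $h\ne0$.

In Case I take $P_{pq}(h)=h^{p+q}K_{1/h}(p,q)$. Then (2.5) follows from Lemma 2.1.

In Case II take $P_{pq}(h)=\sum_{j=1}^{K(p,q)}h^{p+q-2j}$, which is a polynomial because $2K(p,q)\le p+q$. With $z=h^{-2}>1$,
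$$h^{-p-q}P_{pq}(h)=\frac z{z-1}\sum_{r\ge1}\frac{(\log z)^r}{r!}K(p,q)^r.$$
Each matrix $(K(p,q)^r)$ is positive semidefinite, and the coefficient for $r=1$ is $z\log z/(z-1)\ge1$. This proves (2.5). ∎

We shall apply Lemma 2.2 to weighted pieces of a left Perron vector. The next lemma supplies the weights.

**LEMMA 2.3.** *Let $0<\alpha<\frac12$, and put*
$$\theta=e^{-2\alpha},\quad\gamma=\frac{2\alpha^2}{(1-2\alpha)^2}\quad\text{in Case I};\qquad
\theta=1-2\alpha,\quad\gamma=12\alpha^2\quad\text{in Case II}.$$
*There are numbers $0<W_1\le W_2\le\cdots$ and vectors $\zeta_q\in\ell^2$ such that*
$$\frac{W_p}{W_q}\le\theta+\langle\eta_p,\zeta_q\rangle,\qquad|\zeta_q|^2\le\frac\gamma q\qquad(p,q\ge1). \tag{2.6}$$

*Proof.* In Case II we can treat $\eta_p=\lfloor\sqrt p\rfloor\ge\sqrt{p/3}$ as a scalar. Take $W_p=p^\alpha$ and $\zeta_q=2\alpha\sqrt{3/q}$, and use the inequality $s^\alpha\le1-2\alpha+2\alpha\sqrt s$.

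In Case I take $W_p=e^{\alpha g(p)}$. We claim that
$$K(p,j)/j\ \ge\ \big(2+g(p)-g(j)\big)_+. \tag{2.7}$$
For $p\ge j$ this is an equality. For $p<j$, the numbers $t_{p+1},\dots,t_j$ have mean $(p+j)/2$. By convexity, $\delta=g(j)-g(p)\ge2(j-p)/(j+p)$. Thus $p(2+\delta)\ge j(2-\delta)$, which proves the claim.

Fix $q$. For $j\ge q$, let $m_j$ be the slope of the chord of $e^{\alpha s}$ over $[g(j),g(j+1)]$. Put $c_q=m_q$, and $c_j=m_j-m_{j-1}\ge0$ for $j>q$. Since $g(j)\to\infty$ and a convex function lies below its chords,
$$e^{\alpha s}-W_q\le\sum_{j\ge q}c_j\,(s-g(j))_+\qquad\text{for all real }s.$$
Set $s=2+g(p)$, multiply by $\theta/W_q$, and apply (2.7). This gives the first inequality in (2.6), with
$$\zeta_q=\frac\theta{W_q}\sum_{j\ge q}\frac{c_j}j\,\eta_j.$$

It remains to bound this series. Since $1/t_i\le\log(i/(i-1))$ for $i\ge2$, we have
$$m_j\le\alpha W_{j+1}\le\alpha e^{2\alpha}W_j\le\alpha e^{2\alpha}(j/q)^\alpha W_q.$$
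Also $|\eta_j|/j=\sqrt{2/j}=2^{-1/2}\int_j^\infty s^{-3/2}ds$. So the series converges absolutely, and
$$|\zeta_q|\le\frac\theta{\sqrt2\,W_q}\int_q^\infty m_{\lfloor s\rfloor}s^{-3/2}ds
\le\frac\alpha{\sqrt2}\int_q^\infty\Big(\frac sq\Big)^\alpha s^{-3/2}ds=\frac\alpha{1-2\alpha}\sqrt{\frac2q}.\qquad∎$$

We can now prove the main result.

**THEOREM 2.1.** *Assume (S), and define $\sigma$ by (1.4). Let $T=\sigma+8$ if $N\succeq0$, and $T=6\sigma+2$ otherwise. For every $\beta>1-1/T$ there is a vector $x\gg0$ such that every run of (2.1) satisfies*
$$\|z^{(i)}-A^{-1}b\|_x\le\beta^i\,\|z^{(0)}-A^{-1}b\|_x,\qquad i=1,2,\dots.$$
*In particular, $\tau(B(\mu))\le T$.*

*Proof.* Let $\mathcal B$ be the set of all finite sums
$$B=\sum_l\sum_{p\ge\mu_l}E_{l,p}H^p,$$
where the $E_{l,p}$ are nonnegative diagonal matrices with $\sum_pE_{l,p}=E_l$. Every $B_i$ belongs to $\mathcal B$. We first bound $\rho=\rho(B)$ for $B\in\mathcal B$.

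Choose $f\ge0$, $f\ne0$, with $B^Tf=\rho f$. Fix $\alpha$ as in Lemma 2.3, put $E_{l,p}=0$ for $p<\mu_l$, and let
$$f_p=\sum_l\frac{E_{l,p}f}{W_{\mu_l}}.$$
Define $u,v_p,v$ as in Lemma 2.2. Then $u=\sum_lE_lf/W_{\mu_l}$. As the weights are nondecreasing,
$$\rho f=\sum_{l,p}(H^T)^pE_{l,p}f\le\sum_pW_pv_p.$$
Multiply by $E_l/W_{\mu_l}$, sum over $l$, and use (2.6). Writing $r$ for the coordinate index in $\ell^2$, we obtain
$$\rho u\le\theta v+\sum_rD_rw_r,\qquad D_r=\sum_l\zeta_{\mu_l}(r)E_l,\qquad w_r=\sum_p\eta_p(r)v_p. \tag{2.8}$$

We test (2.8) against the vector
$$y=A^{-1}(u-v)=\sum_p\sum_{j=0}^{p-1}H^jM^{-1}f_p\ \ge\ M^{-1}u,$$
which is nonnegative and nonzero. Put $X=y^Tu$ and $Y=y^Tv$. Then $Y\ge0$ and $X-Y=y^TAy>0$. By Lemma 2.2,
$$\sum_rw_r^TM^{-1}w_r\le u^TA^{-1}u-v^TA^{-1}v=X+Y. \tag{2.9}$$
Convexity and (2.6) give $\sum_rD_r^2\le\sum_l|\zeta_{\mu_l}|^2E_l\le\gamma U$. These diagonal matrices commute with $M^{1/2}$, so
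$$\sum_r(D_ry)^TM(D_ry)\le\gamma\,y^TMUy\le\gamma\sigma(X-Y). \tag{2.10}$$
From (2.8)–(2.10), two applications of the Cauchy–Schwarz inequality yield
$$\rho X\le\theta Y+\sqrt{\gamma\sigma}\,\sqrt{X^2-Y^2}\le X\sqrt{\theta^2+\gamma\sigma}.$$
Therefore
$$2(1-\rho)\ge1-\rho^2\ge1-\theta^2-\gamma\sigma. \tag{2.11}$$

In Case I write $s=\alpha/(1-2\alpha)$, which can be any positive number. Then $\gamma=2s^2$, and
$$1-\theta^2\ge4\alpha(1-2\alpha)=\frac{4s}{(1+2s)^2}\ge4s-16s^2.$$
With $s=1/(\sigma+8)$, the right side of (2.11) is at least $2/(\sigma+8)$. In Case II, the choice $2\alpha=1/(1+3\sigma)$ makes it equal to $1/(1+3\sigma)$. In both cases $\rho\le1-1/T$.

Finally we find a common norm. We use the standard row exchange argument for families with independently chosen rows; compare Blondel and Nesterov (2009). The closure $\overline{\mathcal B}$ is compact, and its members have spectral radius at most $1-1/T$. Replacing a row of one member by the same row of another gives a member.

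Let $\mathbf 1$ be the vector of ones, and put $x(B)=(\beta I-B)^{-1}\mathbf 1\gg0$. Choose $B_*\in\overline{\mathcal B}$ maximizing $\mathbf 1^Tx(B)$, and let $x=x(B_*)$. Suppose that $(Bx)_j>(B_*x)_j$ for some $B\in\mathcal B$ and some $j$. Let $B'$ be $B_*$ with row $j$ taken from $B$. Then
$$x(B')-x=(\beta I-B')^{-1}(B'-B_*)x$$
is nonnegative and nonzero, contradicting the choice of $B_*$. Hence $Bx\le B_*x\le\beta x$ for all $B\in\mathcal B$, and so $\|B_i\|_x\le\beta$ for every $i$. ∎

We add two remarks.

(i) Commutation of $M$ with the masks was used only in (2.10). In Case II there is just one matrix $D_r$, and it is a multiple of $V=\sum_l\mu_l^{-1/2}E_l$. Without commutation, the theorem therefore holds with $T=6\rho(A^{-1}VMV)+2$.

(ii) Let $A$ be a symmetric $H$-matrix with positive diagonal $D$, and let $M=D/\omega$ with $0<\omega\le1$. Then $|B_i|$ is bounded entrywise by the corresponding matrix for the comparison matrix of $A$. The theorem thus applies, with $T$ computed from the comparison matrix.

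## 3. SOME ILLUSTRATIONS: SHARPNESS OF THE BOUND AND THE EFFECT OF EXTRA LOCAL ITERATIONS

We begin with a model problem. Let $A=\operatorname{tridiag}(-1,2,-1)$ and $M=4I$, so that
$$\tau(H)=\sin^{-2}\frac{\pi}{2(n+1)}\ge\frac{4(n+1)^2}{\pi^2}.$$
Suppose that a slow processor, with $\mu_1=1$, owns an arbitrary set of $\varepsilon(n+1)$ unknowns, and that all other processors have $\mu_l\ge m$. The diagonal entries of $A^{-1}M$ are at most $n+1$. Hence
$$\sigma\le\frac{\tau(H)}m+\operatorname{tr}(A^{-1}ME_1)\le\frac{\tau(H)}m+\varepsilon(n+1)^2,$$
and Theorem 2.1 gives
$$\tau(B(\mu))\le\Big(\frac1m+\frac{\pi^2}4\varepsilon\Big)\tau(H)+8.$$
For large $n$ the speedup is at least of order $\min(m,1/\varepsilon)$, wherever the slow unknowns lie. The estimate (1.3) promises no speedup here.

Call the masks *nonoverlapping* if all their entries are $0$ or $1$. For any such masks and any $\mu$, the harmonic mean is the most that can be guaranteed.

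**PROPOSITION 3.1.** *Assume (S), with nonoverlapping masks. Let $B_\omega$ and $\sigma_\omega$ be given by (1.2) and (1.4) with $M/\omega$ in place of $M$. These splittings fall under Case I for $0<\omega\le\frac12$. As $\omega\to0$,*
$$\sigma_\omega\to\infty\qquad\text{and}\qquad\tau(B_\omega)/\sigma_\omega\to1.$$

*Proof.* The local iteration matrix is $(1-\omega)I+\omega H$. For $\omega\le\frac12$ its entries and eigenvalues are nonnegative. Clearly $\sigma_\omega=\sigma/\omega$. Since $\sum_l\mu_lE_l=U^{-1}$,
$$(I-B_\omega)/\omega\to(MU)^{-1}A.$$
The limit has real eigenvalues, the least of which is $1/\sigma$. As $B_\omega\ge0$, its spectral radius is its eigenvalue of largest real part. Hence $(1-\rho(B_\omega))/\omega\to1/\sigma$. ∎

Two examples show the role of the hypotheses. In both, $M=I$ and $0<h<1$.

*Semidefiniteness.* Let
$$A=\begin{pmatrix}1&-h\\-h&1\end{pmatrix},\qquad\mu=(2,2m),$$
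with one unknown per processor. Then $B(\mu)=\operatorname{diag}(h^2,h^{2m})$. As $h\to1$, we have $(1-h)\tau(B(\mu))\to\frac12$ and $(1-h)\sigma\to\frac14(1+1/m)$. So the best coefficient of $\sigma$ in Case II lies between $2$ and $6$. We have not determined it.

*Symmetry.* Let $A=I-hC$, where $C$ is the cyclic shift of order $n$. Give one unknown to a processor with $\mu_1=n$, and the others to a processor with $\mu_2=n^2$. Then $\rho(B(\mu))=h^n$. As $h\to1$, we have $(1-h)A^{-1}\to\mathbf 1\mathbf 1^T/n$, and so
$$(1-h)\tau(B(\mu))\to\frac1n,\qquad(1-h)\rho(A^{-1}U)\to\frac{\operatorname{tr}U}n\le\frac2{n^2}.$$
Thus no bound $c_1\sigma+c_2$ with absolute constants holds for nonsymmetric $M$-matrices, even with the point Jacobi splitting.

We turn to the second question of the introduction. The guarantee $\sigma+8$ cannot get worse when some $\mu_l$ increases. For two processors, the same is true of the actual rate.

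**THEOREM 3.1.** *Assume (S) and $N\succeq0$. If $k=2$ and the masks are nonoverlapping, then $\rho(B(\mu))$ is nonincreasing in each of $\mu_1$ and $\mu_2$.*

*Proof.* After relabeling, it suffices to compare $\mu=(p,q)$, where $p\le q$, with $\mu'=(p,q+1)$ and, if $p<q$, with $\mu'=(p+1,q)$. Put $\rho=\rho(B(\mu))$ and $h_*=\rho(H)$. Applying $B(\mu)$ to a Perron vector of $H$ shows that $\rho\ge h_*^q$. By Perron–Frobenius and (1.3), $\rho(B(\mu'))$ is an eigenvalue of $B(\mu')$ smaller than $1$. We must show that $B(\mu')$ has no eigenvalue in $(\rho,1)$.

The similarity by $M^{1/2}$ leaves the masks unchanged and makes $H$ symmetric, with spectrum in $[0,h_*]$. For $r>\rho$ put $\varphi_r(h)=(r-h^p)/(r-h^q)$. Then
$$(rI-B(\mu))(rI-H^q)^{-1}=E_1\varphi_r(H)+E_2.$$
So $r$ is an eigenvalue of $B(\mu)$ exactly when the principal submatrix of $\varphi_r(H)$ selected by $E_1$ is singular. This symmetric submatrix is therefore nonsingular for all $r>\rho$. It tends to the identity as $r\to\infty$, so it is positive definite for all $r>\rho$.

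Fix $r\in(\rho,1)$, and let $\psi_r$ be the corresponding function for $\mu'$. It is enough to find $c>0$ with $\psi_r\ge c\varphi_r$ on $[0,h_*]$, since the submatrix for $\mu'$ is then positive definite too.

If $\mu'=(p+1,q)$, take $c=1$. If $\mu'=(p,q+1)$, then $\psi_r=\chi\varphi_r$, where
$$\chi(h)=\frac{r-h^q}{r-h^{q+1}}>0.$$
For $h>0$, the derivative $\chi'(h)$ has the sign of $(q+1)hr-qr-h^{q+1}$. This is nonpositive, because
$$h^{q+1}+qr\ge(q+1)h\,r^{q/(q+1)}\ge(q+1)hr.$$
Let $h_0=\min(h_*,r^{1/p})$. Then $\varphi_r\ge0$ on $[0,h_0]$ and $\varphi_r\le0$ on $(h_0,h_*]$. Since $\chi$ is nonincreasing, $c=\chi(h_0)$ works. ∎

With three processors this fails by an arbitrarily large factor, even if the additional iterations cost no time.

**THEOREM 3.2.** *For every $R>0$ there are a $3\times3$ tridiagonal Stieltjes matrix $A$, a splitting with $M$ positive diagonal, $N\ge0$, and $N\succeq0$, a triple $\mu$ of positive integers, and an integer $q>1$ such that, with one unknown per processor,*
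$$\tau(B(q\mu))>R\,\tau(B(\mu)).$$
*The same inequality holds if only the smallest $\mu_l$ is multiplied by $q$.*

*Proof.* Fix an integer $m\ge\max(2,4R)$, and let
$$M=\begin{pmatrix}m&0&0\\0&4&0\\0&0&m^2\end{pmatrix},\qquad
N_0=\begin{pmatrix}m-1&1&0\\1&2&1\\0&1&m^2-1\end{pmatrix},\qquad N=(1-q^{-3})N_0.$$
By diagonal dominance, $N\succeq0$ and $A=M-N$ is a Stieltjes matrix. The matrix $P=M^{-1}N_0$ is stochastic and primitive. Its stationary distribution is
$$\pi^T=(m,4,m^2)/S,\qquad S=m^2+m+4.$$

Take $\mu=(1,q^4,q)$ and $\mu'=(q,q^4,q)$, and let $q\to\infty$. Then $H=(1-q^{-3})P$ tends to $P$. The powers $H^q$ and $H^{q^2}$ tend to $\mathbf 1\pi^T$, while $H^{q^4}$ and $H^{q^5}$ tend to $0$. Therefore
$$B(\mu)\to\begin{pmatrix}1-1/m&1/m&0\\0&0&0\\\pi_1&\pi_2&\pi_3\end{pmatrix},\qquad
B(\mu'),\ B(q\mu)\to\begin{pmatrix}\pi_1&\pi_2&\pi_3\\0&0&0\\\pi_1&\pi_2&\pi_3\end{pmatrix}.$$
The first limit has spectral radius $\max(1-1/m,\,m^2/S)=1-1/m$. The second has spectral radius $1-4/S$. So $\tau(B(\mu))\to m$, while $\tau(B(\mu'))$ and $\tau(B(q\mu))$ tend to $S/4>Rm$. Any sufficiently large $q$ proves the theorem. ∎

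In this example the second processor is very fast and removes all the error in its own unknown. With one local iteration, the first processor receives outside information only from that unknown. With many, it also receives the slowly decaying error of the third unknown. Extra local work can thus destroy a favorable rate. By Theorem 2.1, however, it cannot push $\tau$ above the value $\sigma+8$ guaranteed for the original $\mu$.
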